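# Pairwise probabilities, unions of orthants and induced covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induced covers for probabilistic constraints are defined by the probability of a union of orthants, and they are sought with bounds built from single and pairwise probabilities. We ask how much these data reveal about the union. For $n$ arbitrary events they leave a factor of order $n$ undetermined. We prove that for $n$ orthants in a fixed dimension $m\ge3$ the worst-case factor lies between constant multiples of $(\log n/\log\log n)^{\lfloor m/3\rfloor}$ and $(\log n)^{2m-3}$. The upper estimate is achieved by adding up the Cholesky pivots of the matrix of pairwise probabilities, after redundant events are removed. In dimension three a second bound achieves $O(\log n)$, which is optimal up to a factor $O(\log\log n)$. For every fixed $k\ge2$, intersections of up to $k$ orthants still leave an unbounded factor in dimension $k+2$.

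**Key words.** stochastic programming – probability bounds – induced covers – approximate inclusion–exclusion

## 1. Introduction

Many methods for probabilistically constrained optimization replace the probability of a union by a bound that involves only small intersections. Their success depends on how much information is lost in this step.

Consider the constraint
$$\mathbb P\{g(x)\ge\xi\}\ge1-\alpha ,$$
where the random vector $\xi\in\mathbb R^m$ has finitely many realizations, called scenarios. A decision that fails at a scenario $a^i$ fails throughout the orthant
$$A_i=\{\xi\in\mathbb R^m:\ \xi\ge a^i\}. \tag{1}$$
In the terminology of Ruszczyński [17], scenarios $a^1,\dots,a^n$ form an *induced cover* if
$$u:=\mathbb P\{A_1\cup\dots\cup A_n\}>\alpha . \tag{2}$$
Each induced cover gives a valid inequality for the associated precedence constrained knapsack polyhedron. The basic separation and lifting problems of [17] replace $u$ by bounds depending on
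$$\mu_i=\mathbb P\{A_i\},\qquad \mu_{ij}=\mathbb P\{A_i\cap A_j\}.$$
Our question is how accurately these numbers determine $u$ when the dimension $m$ is fixed and the distribution is arbitrary.

For unstructured events the subject is classical. Hailperin [9] described the best bounds by a linear program, and Kaski, Mannila and Mohapatra [11] proved that computing them is NP-hard. Tractable bounds use the Gram matrix of the events [6], spanning trees [10], binomial moments [16], or smaller linear programs [3]. Linial and Nisan [13] showed that intersections of at most $k\le\sqrt n$ events determine the union up to a worst-case factor of order $n/k^2$.

For orthants, attention has centered on exact formulas and their truncations. Naiman and Wynn [15] obtained inclusion–exclusion identities involving at most $m$ orthants at a time; see also [7, 12], and [8] for short formulas for general families. We know of no earlier polylogarithmic guarantee from intersections of fewer than $m$ orthants. Nor do we know of an example in fixed dimension in which pairwise probabilities leave an unbounded factor.

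We show that the worst-case factor left by pairwise probabilities behaves as follows, up to constants depending on $m$. The first row is known.

| Dimension | At least | At most |
|---|---|---|
| $m\le2$ | $1$ | $1$ |
| $m=3$ | $\log n/\log\log n$ | $\log n$ |
| $m\ge4$ | $(\log n/\log\log n)^{\lfloor m/3\rfloor}$ | $(\log n)^{2m-3}$ |

The upper estimates come from two bounds that are valid for arbitrary events and are computed from the $\mu_i$ and $\mu_{ij}$ alone. Geometry enters only in the analysis of their accuracy. The lower estimates hold even when the orthants are known.

Section 2 defines the factor precisely and shows that two standard bounds lose a power of $n$ in low dimension. In section 3 we analyze the sum of Cholesky pivots, and section 4 improves the estimate in dimension three. Section 5 constructs distributions that small intersections cannot distinguish. We assemble the main theorem and apply it to induced covers in section 6. Section 7 contains two small examples.

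For vectors, $c\le y$ and $c<y$ mean that the inequality holds in every coordinate. An *antichain* is a family of points no two of which are comparable under $\le$. The *trace* of a point $\xi$ is $S(\xi)=\{i:a^i\le\xi\}$. We write $\mathbf 1_S$ for the indicator of $S$, and put $[n]=\{1,\dots,n\}$ and $H_n=\sum_{t=1}^n1/t$. Finally, $M=(\mu_{ij})$ with $\mu_{ii}=\mu_i$.

## 2. The gap left by small intersections

We first give a name to the quantity under study.

**Definition 1.** The *gap* $\Gamma_k(m,n)$ is the supremum of
$$\mathbb P'\Big\{\bigcup_iA_i\Big\}\Big/\,\mathbb P\Big\{\bigcup_iA_i\Big\}$$
over all families of at most $n$ orthants (1) in $\mathbb R^m$, and all distributions $\mathbb P,\mathbb P'$ that agree on every intersection of at most $k$ of these orthants and give the union positive probability.

Only the probabilities of the traces matter, so we may assume that the distributions have finite support. The gap is nondecreasing in $m$ and $n$, and nonincreasing in $k$.

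**Lemma 1.** *(i) Let $w\ne0$ and $w'$ be nonnegative weights on the nonempty traces of $n$ orthants in $\mathbb R^m$. If*
$$\sum_{S\supseteq X}w(S)=\sum_{S\supseteq X}w'(S)\qquad\text{whenever }1\le|X|\le k,$$
*then $\Gamma_k(m,n)\ge\sum_Sw'(S)\big/\sum_Sw(S)$.*

*(ii) $\Gamma_k(m_1+m_2,\,n_1n_2)\ge\Gamma_k(m_1,n_1)\,\Gamma_k(m_2,n_2)$.*

*Proof.* For (i), scale both weight systems by the same small constant. Place the weight of each trace at a point having that trace, and place the remaining probability outside the union.

For (ii), take the orthants $A_i\times B_j$ and product distributions. Their union is the product of the two unions. An intersection of at most $k$ of them is a product of two intersections of at most $k$ orthants each. □

In the plane, discard orthants contained in others and sort the rest by the first coordinate of $a^i$. Every trace is then an interval of indices, so
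$$u=\sum_i\mu_i-\sum_i\mu_{i,i+1}.$$
This familiar formula (see [12]) gives $\Gamma_2(m,n)=1$ for $m\le2$. Low dimension alone, however, does not make the usual bounds accurate. In the next two examples $\varepsilon>0$ is small, and all unassigned probability lies outside the union.

*Example 1.* Let $n$ be odd and $a^i=(i,-i)$. Put mass $\varepsilon$ at each $a^i$ and at $(n,-1)$. Then $u=(n+1)\varepsilon$. The first two binomial moments of the number of events that occur are $2n\varepsilon$ and $\binom n2\varepsilon$. The same moments arise when exactly $(n+1)/2$ events occur with probability $4n\varepsilon/(n+1)$, and none occur otherwise. The best general lower bound from these two moments is therefore below $4\varepsilon$.

*Example 2.* Hunter's upper bound [10] is the minimum, over rooted spanning trees, of
$$\mu_{\rm root}+\sum_{i\ne\rm root}\mathbb P\{A_i\setminus A_{{\rm parent}(i)}\}.$$
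Let the $a^i$ be the $n=\binom{h+2}2$ nonnegative integer points of $\mathbb R^3$ with coordinate sum $h$. For each $r\in[3]$ and $e\in\{0,\dots,h\}$, add mass $\varepsilon$ at the point whose $r$th coordinate is $e$ and whose other coordinates are $h$. Then $u=3(h+1)\varepsilon$. If $i\ne j$, then $a^j_r>a^i_r$ for some $r$, so $\mathbb P\{A_i\setminus A_j\}\ge\varepsilon$. Hunter's bound is thus at least $n\varepsilon$, which exceeds $u$ by a factor of order $\sqrt n$.

## 3. The pivot bound

For the moment let $A_1,\dots,A_n$ be arbitrary events, and put $f_i=\mathbf 1_{A_i}$. Their Gram matrix in $L^2(\mathbb P)$ is $M$.

**Definition 2.** As long as two distinct remaining indices satisfy $\mu_{ij}=\mu_j$, delete $j$. Renumber the remaining events in any order, and set
$$d_i=\min_c\ \mathbb E\Big(f_i-\sum_{j<i}c_jf_j\Big)^2 .$$
The *pivot bound* is $U_{\rm piv}=\sum_id_i$.

The $d_i$ are the pivots in the Cholesky factorization $LDL^T$ of the remaining submatrix of $M$. They can be found in $O(n^3)$ arithmetic operations.

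**Proposition 1.** *For arbitrary events, $u\le U_{\rm piv}$.*

*Proof.* The deletions do not change $u$. For every $c$, the function $f_i-\sum_{j<i}c_jf_j$ equals $1$ on $A_i\setminus\bigcup_{j<i}A_j$. Hence $d_i$ is at least the probability of that set, and these sets partition the union. □

For orthants, the deletions leave an antichain. We show that the traces of an antichain lie near subspaces of small dimension. The division into dyadic cells and blocks is a standard device of discrepancy theory; see [1, 14].

**Lemma 2.** *Let $m\ge2$, let $\{a^i:i\in J\}$ be an antichain of $t$ points in $\mathbb R^m$, and put $K=(1+\lfloor\log_2t\rfloor)^{m-2}$. For every integer $p\ge1$ there is a subspace $W\subseteq\mathbb R^J$ of dimension at most $p$ such that*
$$\operatorname{dist}^2(\mathbf 1_{S(\xi)\cap J},W)\le m4^mK^2\,t/p\qquad\text{for all }\xi .$$

*Proof.* We may assume that $S(\xi)\cap J\ne\emptyset$. Then no $i\in J$ has $a^i>\xi$, because the points form an antichain. For $Q\subseteq[m]$ put
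$$S_Q=\{i\in J:\ a^i_r\le\xi_r\text{ for all }r\in Q\}.$$
We have
$$0=\prod_{r=1}^m(1-\mathbf 1_{S_{\{r\}}})=\sum_{Q\subseteq[m]}(-1)^{|Q|}\mathbf 1_{S_Q}. \tag{3}$$
Thus $\mathbf 1_{S(\xi)\cap J}=\mathbf 1_{S_{[m]}}$ is a signed sum of fewer than $2^m$ vectors $\mathbf 1_{S_Q}$, in each of which $Q$ omits a coordinate.

We now construct $W$, independently of $\xi$. Sort $J$ by each coordinate, breaking ties arbitrarily. In each order consider the dyadic intervals of lengths $1,2,\dots,2^{\lfloor\log_2t\rfloor}$. Every element lies in $1+\lfloor\log_2t\rfloor$ of them, and every initial segment is a disjoint union of at most that many.

For each $r\in[m]$ choose a coordinate $s\ne r$. An *$r$-cell* is an intersection of dyadic intervals, one for each coordinate other than $r$ and $s$. If $m=2$, the only $r$-cell is $J$. Every element lies in at most $K$ $r$-cells. Sort each $r$-cell by coordinate $s$ and cut it into consecutive *blocks* of exactly $q=\lceil mKt/p\rceil$ elements, leaving fewer than $q$ elements at the end. Over all $r$, there are at most $mKt/q\le p$ blocks. Let $W$ be the span of their indicators.

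If $r\notin Q$, then $S_Q$ is a disjoint union of at most $K$ initial segments of $r$-cells. It is therefore a disjoint union of blocks and at most $K(q-1)\le mK^2t/p$ further elements. Hence $\operatorname{dist}^2(\mathbf 1_{S_Q},W)\le mK^2t/p$. The claim follows from (3) and the triangle inequality. □

We pass from subspaces to pivots by estimating products of pivots, as in the analysis of greedy reduced bases [2, 5].

**Proposition 2.** *For $n$ orthants in $\mathbb R^m$, $m\ge2$, and every distribution,*
$$U_{\rm piv}\le45\,m4^m(1+\log_2n)^{2m-4}H_n\,u .$$

*Proof.* Put $\beta=m4^m(1+\log_2n)^{2m-4}$. Let $J$ index the $t$ largest pivots, and let $\lambda_1\ge\dots\ge\lambda_t$ be the eigenvalues of the principal submatrix $M_J$. We have $M_J=\mathbb E[zz^T]$, where $z=\mathbf 1_{S(\xi)\cap J}$ vanishes outside the union.

Take $W$ from Lemma 2, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Since $\dim W\le p$, the variational characterization of eigenvalues gives
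$$\sum_{i>p}\lambda_i\le\operatorname{tr}(\Pi M_J)=\mathbb E\operatorname{dist}^2(z,W)\le\beta tu/p .$$
For $2\le j\le t$ choose $p=\lfloor j/2\rfloor$. The left side is at least $(j-p)\lambda_j$, and $p(j-p)\ge j^2/6$. Consequently
$$\lambda_j\le6\beta tu/j^2 .$$
This also holds for $j=1$, since $\operatorname{tr}M_J\le tu$.

The Gram determinant $\det M_J$ is the product, over $i\in J$, of the squared distance from $f_i$ to the span of $\{f_j:j\in J,\ j<i\}$. Each such factor is at least $d_i$. Using $t!\ge(t/e)^t$, we obtain
$$\prod_{i\in J}d_i\le\det M_J\le\frac{(6\beta tu)^t}{(t!)^2}\le\Big(\frac{6e^2\beta u}{t}\Big)^t .$$
The $t$th largest pivot is therefore at most $45\beta u/t$. Summation over $t$ completes the proof. □

## 4. The triangle bound in dimension three

For $m=3$, Proposition 2 gives a factor $O(\log^3n)$. We can do better by charging each event against two others.

Return to arbitrary events, and add the empty event $A_0$. Define
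$$\delta(j;i,l)=\mu_j-\mu_{ij}-\mu_{jl}+\mu_{il}=\mathbb E(f_j-f_i)(f_j-f_l).$$
Considering the two values of $f_j$, we find
$$\delta(j;i,l)=\mathbb P\{A_j\setminus(A_i\cup A_l)\}+\mathbb P\{(A_i\cap A_l)\setminus A_j\}. \tag{4}$$
The inequality $\delta\ge0$ is the usual triangle inequality for symmetric differences.

**Definition 3.** Start with $J=[n]$. While $J\ne\emptyset$, minimize $\delta(j;i,l)$ over $j\in J$ and $i,l\in(J\setminus\{j\})\cup\{0\}$, record the minimum, and delete the minimizing $j$ from $J$. The *triangle bound* $U_{\rm tri}$ is the sum of the recorded values.

This takes $O(n^4)$ operations. By (4), each deletion lowers the probability of the remaining union by at most the recorded value. Hence
$$u\le U_{\rm tri}\quad\text{for arbitrary events.} \tag{5}$$

To find a cheap deletion we need a lower orthant that contains several of the $a^j$ and has little mass. The next lemma is a form of the random sampling argument of Clarkson and Shor [4], which underlies shallow cuttings in computational geometry. We include a proof.

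**Lemma 3.** *Let $a^j\in\mathbb R^3$, $j\in J$, where $t=|J|>32$. Let $\nu$ be a finitely supported measure of total mass at most $V$, where $V>0$, such that $\nu\{c:c<a^j\}=0$ for every $j$. Then there is $y\in(\mathbb R\cup\{+\infty\})^3$ such that $a^j\le y$ for at least nine indices $j$, and*
$$\nu\{c:c<y\}\le384\,V/t .$$

*Proof.* Put $\theta=t/(64V)$. Form a random set $Z$ by selecting each atom $c$ independently with probability $1-e^{-\theta\nu\{c\}}$. Then $\mathbb E|Z|\le t/64$. Call a point $y$ *free* if no $c\in Z$ satisfies $c<y$.

There are at most $2|Z|+1$ maximal free points. To see this, insert the points of $Z$ in increasing order of their third coordinates, and project them onto the first two. Initially the only maximal free point of the plane is $(\infty,\infty)$. A planar point that becomes maximal when $c$ is inserted has $y_1=c_1$ or $y_2=c_2$, so each insertion creates at most two. If $y$ is maximal in space, then $(y_1,y_2)$ is maximal in the plane once exactly the points with $c_3<y_3$ have been inserted. Distinct maximal points have distinct projections, which proves the count.

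Each $a^j$ is free. Starting from $a^j$, increase the first coordinate as far as freeness permits, then the second, and then the third. The result is a maximal free point $y^j\ge a^j$.

Let $y$ be the point reached at the start of stage $r$. The atoms that can enter the lower orthant in this stage satisfy $c_r\ge a^j_r$ and $c_s<y_s$ for $s\ne r$. None of them played a role in an earlier stage. If the stage adds mass greater than $\tau$, then the shortest initial segment of these atoms, sorted by $c_r$, that has mass greater than $\tau$ contains no selected atom. Conditionally on the earlier stages, this has probability at most $e^{-\theta\tau}$. Each stage therefore adds expected mass at most $1/\theta$, and
$$\mathbb E\,\nu\{c:c<y^j\}\le3/\theta .$$

Let $G$ be the number of indices with $\nu\{c:c<y^j\}\le6/\theta=384V/t$. By Markov's inequality,
$$\mathbb E\,G\ge t/2>t/4+8\ge\mathbb E\big[8(2|Z|+1)\big].$$
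For some $Z$, nine of these indices thus share the same point $y^j$. □

**Proposition 3.** *For $n$ orthants in $\mathbb R^3$ and every distribution, $U_{\rm tri}\le1152\,H_n\,u$.*

*Proof.* We may assume that $u>0$ and that $\mathbb P$ has finite support. Decreasing the coordinates of the $a^i$ slightly does not change the trace of any support point. We may therefore also assume that no two $a^i$ agree in any coordinate.

It suffices to show that the value recorded when $|J|=t$ is at most $1152u/t$. If $t\le32$, use $\delta(j;0,0)=\mu_j\le u$. If $a^i\le a^j$ for distinct $i,j\in J$, use $\delta(j;i,0)=0$. There remains the case of an antichain with $t>32$.

For $\xi\in\bigcup_{j\in J}A_j$ and $r\in[3]$, obtain $c^r(\xi)$ from $\xi$ by lowering its $r$th coordinate to
$$\min\{a^j_r:\ j\in S(\xi)\cap J\}.$$
Let $\nu$ be the sum of the images, under these three maps, of the restriction of $\mathbb P$ to $\bigcup_{j\in J}A_j$. Its mass is at most $3u$. Each $c^r(\xi)$ lies weakly above a point of the antichain, and so cannot lie strictly below one. Lemma 3 gives a point $y$ that lies weakly above nine of the $a^j$ and satisfies
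$$\nu\{c:c<y\}\le1152\,u/t. \tag{6}$$

Write $l\prec_rj$ if $a^l$ is larger than $a^j$ in coordinate $r$ and smaller in the other two. These are three strict partial orders, and any two points of the antichain are comparable in one of them. One of the orders has a chain of three among our nine points. Otherwise, record for each point and each $r$ whether it has a $\prec_r$-predecessor among the nine. Any two points would receive different records, although only eight records are possible.

By symmetry assume that $l\prec_1j\prec_1i$, that is,
$$a^i_1<a^j_1<a^l_1,\qquad a^l_s<a^j_s<a^i_s\quad(s=2,3).$$
Then $A_i\cap A_l\subseteq A_j$, so the second term of (4) vanishes. If $\xi\in A_j\setminus(A_i\cup A_l)$, then $\xi_1<a^l_1$, and $\xi_s<a^i_s$ for some $s\in\{2,3\}$. Let $r$ be the other member of $\{2,3\}$. The $r$th coordinate of $c^r(\xi)$ is at most $a^j_r<a^i_r$. Hence
$$c^r(\xi)<(a^l_1,a^i_2,a^i_3)\le y .$$
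The first term of (4) is therefore bounded by the left side of (6). □

## 5. Indistinguishable distributions

We now show that the loss must grow with $n$. Both constructions accumulate a contribution at every level of a tree, an idea familiar from Hoffman's example in discrepancy theory (see [14]). Here the contributions have to form an exact identity among traces of orthants.

**Proposition 4.** *For every even $b\ge2$, $\ \Gamma_2(3,b^b)\ge b/8$.*

*Proof.* The orthants are indexed by the words of length $b$ over $[b]$. We order these words lexicographically in two ways. The *time order* uses the natural order of the digits. The *position order* uses the following order of the digits, from left to right:
$$b-1,\ \dots,\ 3,\ 1,\ 2,\ 4,\ \dots,\ b. \tag{7}$$
A word with position rank $\pi$ and time rank $\tau$ is assigned the point $(\pi,-\pi,\tau)$. The intersection of any position interval with any initial time segment is then a trace.

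For a word $v$ of length at most $b$, let $C_v$ be the set of full words that begin with $v$. It is an interval in both orders. The words earlier than $C_v$ split into the set $L_v$ of those to its left and the set $R_v$ of those to its right. For $|v|<b$ put
$$V_{v,j}=\bigcup_{i<j}C_{vi},\qquad C_v^-=\bigcup_{i\text{ odd}}C_{vi},\qquad C_v^+=\bigcup_{i\text{ even}}C_{vi}.$$
By (7) these are position intervals, and $C_v^-$ and $C_v^+$ are the left and right halves of $C_v$. The sets $L_v$, $R_v$ and $L_v\cup R_v$ are traces, obtained by stopping time just before $C_v$. The sets $L_v\cup C_v^-$, $R_v\cup C_v^+$ and $R_v\cup C_v$ are traces, obtained by stopping time at the end of $C_v$.

Write $\langle S\rangle=\mathbf 1_S\mathbf 1_S^T$. For disjoint sets $S$ and $T$,
$$\mathbf 1_S\mathbf 1_T^T+\mathbf 1_T\mathbf 1_S^T=\langle S\cup T\rangle-\langle S\rangle-\langle T\rangle. \tag{8}$$
In particular, the vector $D_v=\mathbf 1_{L_v}-\mathbf 1_{R_v}$ satisfies
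$$D_vD_v^T=2\langle L_v\rangle+2\langle R_v\rangle-\langle L_v\cup R_v\rangle. \tag{9}$$

In (7), all digits smaller than $j$ lie to the left of $j$ if $j$ is even, and to its right if $j$ is odd. Also, $\sum_{j=i+1}^b(-1)^j$ equals $1$ for odd $i$ and $0$ for even $i$. Therefore
$$D_{vj}=D_v+(-1)^j\mathbf 1_{V_{v,j}},\qquad\sum_{j=1}^b(-1)^j\mathbf 1_{V_{v,j}}=\mathbf 1_{C_v^-},$$
and so
$$\frac1b\sum_{j=1}^bD_{vj}D_{vj}^T-D_vD_v^T=\frac1b\Big(\sum_{j=2}^b\langle V_{v,j}\rangle+D_v\mathbf 1_{C_v^-}^T+\mathbf 1_{C_v^-}D_v^T\Big). \tag{10}$$
We expand the last two terms by (8). In the part involving $R_v$ we first substitute $\mathbf 1_{C_v^-}=\mathbf 1_{C_v}-\mathbf 1_{C_v^+}$. Their sum is
$$\langle L_v\cup C_v^-\rangle+\langle R_v\cup C_v^+\rangle+\langle C_v\rangle-\langle L_v\rangle-\langle C_v^-\rangle-\langle C_v^+\rangle-\langle R_v\cup C_v\rangle .$$

Let $\mathbb E_s$ denote the average over words $v$ of length $s$. Apply $\mathbb E_s$ to (10) and sum over $s=0,\dots,b-1$. The left side telescopes, and $D_v=0$ for the empty word. Using (9) and rearranging, we obtain
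$$\begin{aligned}
&\mathbb E_b\big(2\langle L_v\rangle+2\langle R_v\rangle\big)+\frac1b\sum_{s=0}^{b-1}\mathbb E_s\Big(\langle L_v\rangle+\langle C_v^-\rangle+\langle C_v^+\rangle+\langle R_v\cup C_v\rangle\Big)\\
&\quad=\mathbb E_b\langle L_v\cup R_v\rangle+\frac1b\sum_{s=0}^{b-1}\mathbb E_s\Big(\sum_{j=2}^b\langle V_{v,j}\rangle+\langle L_v\cup C_v^-\rangle+\langle R_v\cup C_v^+\rangle+\langle C_v\rangle\Big).
\end{aligned}$$
Each side defines nonnegative weights on traces, and equality of the matrices is the hypothesis of Lemma 1(i) with $k=2$. The total weight on the left is $8$. On the right, all $b+2$ sets in the last parentheses are nonempty, so the nonempty traces have total weight at least $b+2$. Discarding the empty traces and applying Lemma 1(i) proves the claim. □

With more coordinates we can also match intersections of higher order.

**Proposition 5.** *For $k\ge2$ and $\ell\ge1$, $\ \Gamma_k(k+2,k^\ell)\ge\ell/(k2^{k-1})$.*

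*Proof.* Consider the tree of words of length at most $\ell$ over $[k]$. We define $k+2$ orders on its nodes by specifying, recursively, how the subtree at a node $v$ is listed:

- order $r\in[k]$ lists the $r$th child subtree, then $v$, then the other child subtrees;
- order $k+1$ lists $v$, then the child subtrees $1,\dots,k$;
- order $k+2$ lists $v$, then the child subtrees $k,\dots,1$.

For each $v$ with $|v|<\ell$, let $a^v$ be its vector of ranks. This gives at most $k^\ell$ orthants.

For a node $y$ and a set $T\subseteq[k]$, take the rank vector of $y$ and replace the coordinates in $T$ by a number exceeding all ranks. Let $S(y,T)$ be the trace of this point. The last two coordinates admit exactly the prefixes of $y$. A proper prefix $v$ precedes $y$ in order $r\le k$ unless the digit following $v$ in $y$ is $r$. Consequently $S(y,\emptyset)=\{y\}$ if $|y|<\ell$, while for a leaf $y$,
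$$S(y,T)=\{v:\ v\text{ is a proper prefix of }y\text{ followed by a digit in }T\}.$$

Let $y$ be a uniformly random leaf. We claim that, for $1\le|X|\le k$,
$$\sum_{\emptyset\ne T\subseteq[k]}(-1)^{|T|+1}\frac{k}{|T|}\Pr\{X\subseteq S(y,T)\}=\begin{cases}k^{-|v|}&\text{if }X=\{v\},\\0&\text{if }|X|\ge2.\end{cases} \tag{11}$$
All terms vanish unless $X$ is a chain of prefixes. In that case let $v$ be its longest word, and let $\Lambda$ be the set of digits that follow its other words in $v$. The probability in (11) is $k^{-|v|}|T|/k$ if $\Lambda\subseteq T$, and zero otherwise. The sum is therefore
$$k^{-|v|}\sum_{T\supseteq\Lambda,\ T\ne\emptyset}(-1)^{|T|+1}.$$
If $|X|=1$, then $\Lambda=\emptyset$ and the alternating sum is $1$. Otherwise $1\le|\Lambda|\le k-1$ and it is $0$. This proves (11).

For each $T\ne\emptyset$, distribute weight $k/|T|$ according to the law of $S(y,T)$. Let $w$ collect these weights for odd $|T|$. Let $w'$ collect them for even $|T|$, together with weight $k^{-|v|}$ on each singleton $\{v\}$. After empty traces are discarded, (11) is the hypothesis of Lemma 1(i). The total of $w$ is at most $k2^{k-1}$, and the added singletons contribute $\ell$ to $w'$. □

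## 6. Recognition of induced covers

The preceding estimates combine as follows.

**Theorem 1.** *For every $m\ge3$ there are constants $c,C>0$, depending only on $m$, such that the following hold for all sufficiently large $n$.*

*(i) The pairwise gap satisfies*
$$c\Big(\frac{\log n}{\log\log n}\Big)^{\lfloor m/3\rfloor}\le\Gamma_2(m,n)\le C(\log n)^{2m-3}.$$

*(ii) In dimension three,*
$$c\,\frac{\log n}{\log\log n}\le\Gamma_2(3,n)\le C\log n .$$

*(iii) If $2\le k\le m-2$, then*
$$c(\log n)^{\lfloor m/(k+2)\rfloor}\le\Gamma_k(m,n)\le C(\log n)^{2m-3}.$$

*Proof.* Two distributions with the same matrix $M$ have the same pivot and triangle bounds, provided the same choices are made in computing them. Apply Proposition 1 or (5) to $\mathbb P'$, and Proposition 2 or 3 to $\mathbb P$. This gives all the upper estimates.

The largest even $b$ with $b^b\le n$ has order $\log n/\log\log n$, so Proposition 4 gives the lower estimate in (ii). For (i), put $d=\lfloor m/3\rfloor$. Lemma 1(ii) yields
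$$\Gamma_2(m,n)\ge\Gamma_2(3,\lfloor n^{1/d}\rfloor)^d .$$
For (iii), use the same argument with $d=\lfloor m/(k+2)\rfloor$ and Proposition 5. □

In particular, pairwise probabilities determine the union up to a factor independent of $n$ exactly when $m\le2$. For the cover condition (2) we obtain a test and a limit on all such tests. Let $\kappa$ be the coefficient of $u$ in Proposition 3 if $m=3$, and in Proposition 2 if $m\ge4$.

**Corollary 1.** *Let $m\ge3$ and $\alpha\in(0,1)$, and order the scenarios componentwise.*

*(i) Given only the matrix $M$ of $n$ scenarios, $O(n^4)$ arithmetic operations suffice to certify that they form an induced cover whenever $u>\kappa\alpha$, and that they do not whenever $u\le\alpha/\kappa$.*

*(ii) If $1\le\gamma<\Gamma_2(m,n)$, there are a finite scenario set, a subset $I$ of at most $n$ scenarios, and two positive probability vectors that give $I$ the same matrix $M$. Under one of them $I$ is an induced cover, and under the other $u<\alpha/\gamma$.*

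*Proof.* The appropriate bound $U$ satisfies $U/\kappa\le u\le U$. Thus $U>\kappa\alpha$ certifies a cover and $U\le\alpha$ excludes one. These two outcomes occur, respectively, in the two cases of (i).

For (ii), take finitely supported distributions in Definition 1 with ratio greater than $\gamma$, and restrict them to the union. Add to both the same small positive mass at every $a^i$ and at every point of either support. The matrices remain equal, and the ratio remains greater than $\gamma$. Scale both measures so that the larger total is slightly above $\alpha$ and the smaller is below $\alpha/\gamma$. Put the remaining probability at one scenario outside the union. □

Part (ii) limits every test that sees only the orthants and their single and pairwise probabilities. It does not apply to the clustered bounds of [17], which also use larger intersections.

Theorem 1 leaves open the factor $\log\log n$ in dimension three and the exact exponent for $m\ge4$. For $k\ge3$, the gap equals $1$ when $m\le k$ by [15], and it is unbounded when $m\ge k+2$. We do not know whether it is bounded when $m=k+1$.

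## 7. Numerical illustration

The constants above have not been optimized, and on small instances the bounds can be much closer to $u$. We give two examples that can be checked by hand.

The first is the planar example of [17], in which each scenario has probability $0.05$ and the three events consist of the scenarios $\{1,4,5,6\}$, $\{2,5,6,7\}$ and $\{3,6,7,8\}$.

In the second, $a^1,a^2,a^3$ are the unit vectors of $\mathbb R^3$. One distribution puts mass $0.05$ at each sum of two distinct unit vectors. Another puts mass $0.05$ at each unit vector and at $(1,1,1)$. Both put the remaining mass at the origin, and they have the same matrix $M$. The matrices of the two examples are
$$\frac1{20}\begin{pmatrix}4&2&1\\2&4&2\\1&2&4\end{pmatrix}\qquad\text{and}\qquad\frac1{20}\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.$$

| Example | $20u$ | $20U_{\rm tri}$ | $20U_{\rm piv}$ |
|---|---|---|---|
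| Planar | $8$ | $1+3+4=8$ | $4+3+3=10$ |
| Three-dimensional | $3$ or $4$ | $1+1+2=4$ | $2+\frac32+\frac43=\frac{29}6$ |

In both examples the triangle bound is the best upper bound obtainable from $M$. For $\alpha=0.15$, the second union satisfies the cover condition (2) under one distribution and fails it under the other.

## References

1. J. Beck, Balanced two-colorings of finite sets in the square I, *Combinatorica* 1 (1981) 327–335.
2. P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, *SIAM Journal on Mathematical Analysis* 43 (2011) 1457–1472.
3. E. Boros, A. Scozzari, F. Tardella and P. Veneziani, Polynomially computable bounds for the probability of the union of events, *Mathematics of Operations Research* 39 (2014) 1311–1329.
4. K.L. Clarkson and P.W. Shor, Applications of random sampling in computational geometry, II, *Discrete and Computational Geometry* 4 (1989) 387–421.
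5. R. DeVore, G. Petrova and P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, *Constructive Approximation* 37 (2013) 455–466.
6. S. Gallot, A bound for the maximum of a number of random variables, *Journal of Applied Probability* 3 (1966) 556–558.
7. B. Giglio and H.P. Wynn, Monomial ideals and the Scarf complex for coherent systems in reliability theory, *Annals of Statistics* 32 (2004) 1289–1311.
8. X. Goaoc, J. Matoušek, P. Paták, Z. Safernová and M. Tancer, Simplifying inclusion–exclusion formulas, arXiv:1207.2591.
9. T. Hailperin, Best possible inequalities for the probability of a logical function of events, *American Mathematical Monthly* 72 (1965) 343–359.
10. D. Hunter, An upper bound for the probability of a union, *Journal of Applied Probability* 13 (1976) 597–603.
11. P. Kaski, H. Mannila and C.K. Mohapatra, Optimal union probability interval is NP-hard, arXiv:2605.03556 (2026).
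12. J. Lee and A. Prékopa, On the probability of union in the $n$-space, *Operations Research Letters* 45 (2017) 19–24.
13. N. Linial and N. Nisan, Approximate inclusion–exclusion, *Combinatorica* 10 (1990) 349–365.
14. J. Matoušek, *Geometric Discrepancy*, Springer, Berlin, 1999.
15. D.Q. Naiman and H.P. Wynn, Improved inclusion–exclusion inequalities for simplex and orthant arrangements, *Journal of Inequalities in Pure and Applied Mathematics* 2 (2001), Article 18.
16. A. Prékopa, Boole–Bonferroni inequalities and linear programming, *Operations Research* 36 (1988) 145–162.
17. A. Ruszczyński, Probabilistic programming with discrete distributions and precedence constrained knapsack polyhedra, *Mathematical Programming* 93 (2002) 195–215.
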